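# Weak local minimizers near an unattained infimum in optimal control problems with mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mayer problems with Lipschitz dynamics, measurable in time, and with smooth mixed constraints that have full rank and define compact control sets. The velocity sets need not be convex. We assume that the relaxed minimizers are normal and that, near them, the almost maximizing controls of the Hamiltonian form well separated peaks whose tops have convex velocity sets. We prove that either the infimum is attained, or every number slightly above it is the cost of a weak local minimizer. Under these hypotheses a cheapest solution of the weak maximum principle is therefore globally optimal, and a global minimizer exists whenever the costs of the solutions of that principle contain no interval. Both consequences are false for Pontryagin's principle. A polynomial example shows that two peaks merging at one instant can destroy all weak local minimizers.

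*Keywords:* Optimal control; Mixed constraints; Weak minimizers; Existence without convexity; Variational principle

## 1. Introduction

Weak maximum principles for problems with mixed state-control constraints are now available in great generality. De Pinho and Ilchmann [1] proved one for nonsmooth dynamics under a rank condition of Páles and Zeidan [2], and their hypotheses have since been relaxed in several directions [3–5]. These results start from a local minimizer. A nonlinear equality constraint, however, usually makes the velocity set nonconvex, and then it is not clear that there is anything to start from.

We examine this point for the problem of [1, Theorem 3.2]:

$$
\text{(P)}\quad\left\{\begin{array}{ll}
\text{Minimize } l(x(0),x(1))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t),v(t)) & \text{for a.a. } t\in[0,1],\\
0=b(t,x(t),u(t),v(t)) & \text{for a.a. } t\in[0,1],\\
0\ge g(t,x(t),u(t),v(t)) & \text{for a.a. } t\in[0,1],\\
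(u(t),v(t))\in\mathbb R^{k_u}\times V(t) & \text{for a.a. } t\in[0,1],\\
(x(0),x(1))\in C.
\end{array}\right.
$$

Here $x\in\mathbb R^n$ and $V(t)\subset\mathbb R^{k_v}$. Any of $b$, $g$, $u$, $v$ may be absent. We write $w=(u,v)$ and $G=(b,g)$. A *process* $(x,w)$ consists of an absolutely continuous $x$ and a measurable $w$ satisfying all the constraints except possibly the last. It is *admissible* if it satisfies the last one too.

**Definition 1.1.** An admissible process $(\bar x,\bar w)$ is a *weak local minimizer* if, for some $\varepsilon>0$, no admissible process with $|x-\bar x|\le\varepsilon$ and $|w-\bar w|\le\varepsilon$ almost everywhere has smaller cost.

The rank condition of [1,2] concerns the matrix

$$
\Upsilon=\begin{bmatrix} b_u&0\\ g_u&\operatorname{diag}\{-g_i\}\end{bmatrix}.\tag{1.1}
$$

Our question is the following. *If $\Upsilon$ has full rank but (P) has no global minimizer, does (P) still have weak local minimizers, and which costs do they have?*

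The answer bears on how necessary conditions are used. Solving them and selecting the cheapest solution proves nothing unless a minimizer is known to exist; this is the lesson Young [6] draws from Perron's paradox. Indeed, Pontryagin's principle may have exactly one solution, and that solution may be far from optimal (Example 3.5).

Existence theorems for global minimizers rely on convexity [7], on special structure [8,9] or, recently, on a condition of Palais–Smale type [10]. They do not address problems whose infimum is not attained. Variational principles and generic existence theorems [11–13] do, but they produce minimizers of a perturbed problem. Exact local minimizers are known in one-dimensional models of phase transitions, such as Ericksen's bar [14] and its variants with energy $\int((\dot x^2-1)^2+x^2)\,dt$ [15,16]. There they are found by prescribing the well in which $\dot x(t)$ lies. These models are the closest precedents we know. We know of no comparable theorem for general control systems, even without mixed constraints.

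We prove, first, that if the infimum $m$ of (P) is not attained, then **every** number in some interval $(m,m+\eta)$ is the cost of a weak local minimizer. Besides boundedness and full rank, we assume normality of the relaxed minimizers and a condition on the peaks of the Hamiltonian. For smooth data the latter follows from the strong Legendre–Clebsch condition at the maximizing controls. Relaxed minimizers need not be unique or isolated, and no condition of Jacobi type is imposed. Secondly, we deduce that under these hypotheses the weak maximum principle, unlike Pontryagin's, can be used to prove existence and global optimality. Finally, examples show that neither normality nor the condition on the peaks can be omitted.

The proof penalizes oscillation between peaks by a functional which is locally constant at its own minimizer. Weak variations do not see such a penalty, so its minimizer is an exact weak local minimizer of the original problem.

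## 2. Preliminaries

We write $\bar B$ for the closed unit ball, $\bar B(e,r)=e+r\bar B$, and $d_S$ for the distance to a set $S$. Distances between arcs are taken in the supremum norm. The symbols $N_C$ and $\partial$ denote the limiting normal cone and subdifferential. For a Lipschitz function, $\operatorname{co}\partial$ is the convex hull of the limits of gradients. If $y\in C$, then $\partial d_C(y)\subset N_C(y)$. If $y\notin C$, each element of $\partial d_C(y)$ is a unit vector in $N_C(y')$ for some nearest point $y'\in C$ [17, Example 8.53].

Set

$$
\Omega(t,x)=\{(u,v)\mid b(t,x,u,v)=0,\ g(t,x,u,v)\le0,\ v\in V(t)\}.
$$

The following hypotheses involve a constant $K>0$ and are imposed for all $t$ and $x$.

- **(H1)** $f$ is measurable in $t$, bounded by $K$ and $K$-Lipschitz in $(x,w)$. The cost $l$ is $K$-Lipschitz. The set $C$ is closed and contained in $K\bar B\times\mathbb R^n$. An admissible process exists.
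- **(H2)** $G$ is measurable in $t$ and continuously differentiable in $(x,w)$. On bounded sets its derivative has a modulus of continuity independent of $t$. The multifunction $V$ has closed values and Borel graph. There is a closed ball $W$ with $\emptyset\ne\Omega(t,x)\subset W$.
- **(H3)** If $w\in\Omega(t,x)$, then $|G|+|\nabla_{x,w}G|\le K$ and $\det\Upsilon\Upsilon^\top\ge1/K$ at $(t,x,w)$.

In examples, $f$ and $l$ are understood to be truncated outside a large ball.

**Proposition 2.1** (Weak maximum principle [1, Theorem 3.2]). *Assume (H1)–(H3). Along a weak local minimizer there exist $\lambda\ge0$, an absolutely continuous $p$, and integrable $q=(q^b,q^g)$ and $\zeta$, such that $\lambda+\|p\|_\infty>0$ and, almost everywhere,*

$$
\begin{gathered}
(-\dot p,0,\zeta)\in\operatorname{co}\partial_{x,u,v}[\langle p,f\rangle+\langle q,G\rangle],\qquad \zeta\in\operatorname{co}N_{V(t)}(\bar v),\\
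q^g\le0,\qquad\langle q^g,g\rangle=0,\qquad (p(0),-p(1))\in(\lambda\,\partial l+N_C)(\bar x(0),\bar x(1)).
\end{gathered}
$$

The dimension convention of [1] can be met by adding idle controls. We call an admissible process satisfying these conditions a *weak extremal*.

A *relaxed process* is a pair $(x,\mu)$, where $(\mu_t)$ is a measurable family of probability measures, $\operatorname{supp}\mu_t\subset\Omega(t,x(t))$, and $\dot x=\int f(t,x,w)\,d\mu_t(w)$. It is admissible if $(x(0),x(1))\in C$. Ordinary processes correspond to Dirac measures. For an integrand $a(t,w)$ put

$$
\langle a,\mu\rangle=\int_0^1\!\!\int_W a(t,w)\,d\mu_t(w)\,dt .
$$

Let $\mathcal R$ be the set of all relaxed processes with $|x(0)|\le K+1$. We give it the metrizable topology of uniform convergence of $x$ and weak$^*$ convergence of $\mu$ in $L^1(0,1;C(W))^*$; see [18].

We shall use Filippov's selection lemma, the convergence theorem for upper semicontinuous convex-valued differential inclusions [19, Section 1.4], and the following two theorems.

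**Proposition 2.2** ([20, Chapters 2 and 7]). *Let $\Phi(t,y)$ be nonempty, compact and uniformly bounded, measurable in $t$, and Lipschitz in $y$ uniformly in $t$. Put $h_\Phi(t,y,\pi)=\max\langle\pi,\Phi(t,y)\rangle$.*

(a) (Filippov–Ważewski) *Each solution of $\dot y\in\operatorname{co}\Phi(t,y)$ is a uniform limit of solutions of $\dot y\in\Phi(t,y)$ with the same initial value.*

(b) (Clarke's Hamiltonian inclusion) *If $y$ minimizes a Lipschitz function $\ell(y(0),y(1))$ among the nearby solutions of $\dot y\in\operatorname{co}\Phi(t,y)$, then some absolutely continuous $\pi$ satisfies*

$$
(-\dot\pi,\dot y)\in\operatorname{co}\partial h_\Phi(t,y,\pi)\ \text{ a.e.},\qquad(\pi(0),-\pi(1))\in\partial\ell(y(0),y(1)).
$$

## 3. Main results

For $z=(x,p)$ and $s\ge0$ define

$$
H(t,z,w)=\langle p,f(t,x,w)\rangle,\qquad h(t,z)=\max_{w\in\Omega(t,x)}H(t,z,w),
$$

$$
M_s(t,z)=\{w\in\Omega(t,x)\mid H(t,z,w)\ge h(t,z)-s\}.
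$$

By (H3), the matrix $\Gamma=-G_u^\top(\Upsilon\Upsilon^\top)^{-1}G_x$ is bounded on the constraint set, say $|\Gamma|\le L$. Put

$$
F_s(t,z)=\operatorname{co}\{(\alpha_x+\Gamma(t,x,w)^\top\alpha_u,\ f(t,x,w))\mid w\in M_s(t,z),\ \alpha\in\operatorname{co}\partial_{x,u,v}H(t,z,w)\}.
$$

For smooth $f$ the first component is $H_x+G_x^\top q$, where

$$
q=-(\Upsilon\Upsilon^\top)^{-1}G_uH_u.\tag{3.1}
$$

At any local maximizer of $H$ on $\Omega(t,x)$, this $q$ is the Lagrange multiplier; compare [1,21]. Thus Pontryagin's principle for a relaxed trajectory $x$ takes the form

$$
(-\dot p,\dot x)\in F_0(t,x,p)\ \text{ a.e.},\qquad(p(0),-p(1))\in(\lambda\,\partial l+N_C)(x(0),x(1)).\tag{3.2}
$$

Let $m$ be the least cost of an admissible relaxed process; it exists by Lemma 4.1. Call $x$ an *optimal relaxed trajectory* if it belongs to such a process of cost $m$. Let $Z$ be the set of pairs $(x,p)$ in which $x$ is an optimal relaxed trajectory and (3.2) holds with $\lambda=1$. We need two more hypotheses.

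- **(H4)** (Normality) Along an optimal relaxed trajectory, (3.2) with $\lambda=0$ implies $p=0$.
- **(H5)** (Separated peaks) There are $\varepsilon,s>0$ such that the following holds for a.a. $t$ and every $z=(x,p)$ with $|z-z^*(t)|\le s$ for some $z^*\in Z$. The set $M_s(t,z)$ is a union of nonempty compact sets, called *peaks*, of diameter at most $\varepsilon$ and at mutual distance at least $15\varepsilon$. For each peak $Q$, the image under $f(t,x,\cdot)$ of its *top* $\arg\max_QH(t,z,\cdot)$ is convex.

Hypothesis (H4) is automatic when the right endpoint is free. The typical case of (H5) is that each top is a single point. The constant 15 has not been optimized.

**Theorem 3.1** (Weak local minimizers of prescribed cost). *Assume (H1)–(H5). Then $m$ is the infimum of (P). Suppose that it is not attained. Then for every $\nu>0$ there is $\eta>0$ with the following property. For each $c\in(m,m+\eta)$ there is an admissible process $(\bar x,\bar w)$ of cost exactly $c$ such that every admissible process $(x,w)$ satisfies*

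$$
l(x(0),x(1))\ \ge\ l(\bar x(0),\bar x(1))-\nu\operatorname{meas}\{t\mid |w(t)-\bar w(t)|>\varepsilon\}.\tag{3.3}
$$

*In particular, $(\bar x,\bar w)$ is a weak local minimizer, with the radius $\varepsilon$ of (H5) for every $c$.*

Ekeland's principle [11] gives an inequality like (3.3) with $\varepsilon=0$. That implies no local minimality for (P), and it does not prescribe the cost.

**Corollary 3.2** (Existence from the weak maximum principle). *Assume (H1)–(H5).*

(i) *Problem (P) has a minimizing sequence of weak local minimizers.*

(ii) *A weak extremal whose cost is least among all weak extremals is a global minimizer.*

(iii) *If the set of costs of the weak extremals has empty interior, for instance if it is countable, then (P) has a global minimizer.*

The next lemma gives ways to verify (H5). It is proved, with the theorem and the corollary, in Section 4.

**Lemma 3.3.** *Assume (H1)–(H4). Each of the following conditions implies (H5).*

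(a) *The sets $f(t,x,\Omega(t,x))$ are convex.*

(b) *The control $v$ is absent or ranges over a fixed finite set. The functions $f$, $G$ and their first two derivatives in $u$ are continuous in all variables. For all $z\in Z$, $t\in[0,1]$ and $w\in M_0(t,z(t))$, with $q$ fixed at the value (3.1), the matrix $\nabla^2_{uu}(H+\langle q,G\rangle)$ is negative definite on*

$$
\{d\mid b_ud=0,\ \text{and } \nabla_ug_i\,d=0\text{ whenever }q_i^g\ne0\}.
$$

(c) *Problem (P) is the Mayer form of minimizing $l_0(x(1))+\int_0^1[\psi(t,x)+\varphi(u)]\,dt$ subject to*

$$
\dot x=f_0(t,x)+uf_1(t,x),\qquad u^2-1\le0,\qquad x(0)=x_0,
$$

*where $u$ is scalar and $\varphi$ is real analytic near $[-1,1]$.*

**Remark 3.4.** In case (a) one may take $\varepsilon=\operatorname{diam}W$. Then (3.3) is impossible for $c>m$, so the infimum is attained. Under (H1)–(H4), Theorem 3.1 thus contains Filippov's existence theorem. Case (c) allows any analytic multi-well potential, and its verification requires no knowledge of the relaxed minimizers.

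**Example 3.5** (Corollary 3.2(ii) and (iii) fail for Pontryagin's principle). Minimize

$$
\tfrac12\int_0^1x^2\,dt+\bigl(3x(1)-2x(1)^2\bigr)^2\quad\text{subject to}\quad\dot x=u,\quad u^2-1=0,\quad x(0)=0.
$$

Hypotheses (H1)–(H5) hold. The infimum is $0$ and is not attained. Pontryagin's conditions give $\dot p=x$ and $pu=|p|$, so $(px)'=x^2+|p|$. Hence $px>0$ on $(0,1]$ and $x=\pm t$. For $x=-t$, transversality requires $p(1)=70$, which has the wrong sign. For $x=t$, all conditions hold with $p=(3+t^2)/2$. So there is exactly one Pontryagin extremal, and its cost is $7/6$.

**Example 3.6** (Merging peaks). Minimize

$$
\int_0^1\Bigl[\tfrac14\bigl(u^2-\tfrac{t^2}{16}\bigr)^2+\tfrac12x^2\Bigr]dt\quad\text{subject to}\quad\dot x=u,\quad u^2-1\le0,\quad x(0)=0.
$$

Hypotheses (H1)–(H4) hold. The relaxed solution has $x=p=0$. The maximizers $u=\pm t/4$ satisfy the definiteness condition of Lemma 3.3(b) except at $t=0$. We show that there is *no* weak local minimizer.

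Suppose $(x,u)$ is one, with radius $\varepsilon$. Apply Pontryagin's principle with the control set $[-1,1]\cap\bar B(u(t),\varepsilon)$. Then $\dot p=x$ and $p(1)=0$. Since $|p|\le1/2$, the points $\pm1$ are not local maximizers of the Hamiltonian. Hence

$$
p=u^3-t^2u/16\quad\text{a.e.}\tag{3.4}
$$

By (3.4), $p>t^3/64$ forces $u>0$, and $u>0$ forces $u^3\ge p$. We claim that, up to a change of sign of $(x,u,p)$,

$$
p>0\quad\text{and}\quad u\ge p^{1/3}\quad\text{a.e. on some interval }(0,\tau).\tag{3.5}
$$

This is clear if $p(0)\ne0$. If $p(0)=0$, then for small $t$ all real roots of (3.4) lie in $[-\varepsilon/2,\varepsilon/2]$. So $u(t)$ is a global maximizer, which gives $pu\ge0$ and $u\ne0$. Then $(px)'=x^2+pu$ shows that $px>0$ for small $t>0$, and (3.5) follows.

On $(0,\tau)$ the function $y=p-p(0)$ is positive and increasing, with $\dot y(0)=0$ and $\ddot y\ge y^{1/3}$. Multiplying by $\dot y$ and integrating gives $\dot y\ge y^{2/3}$. Hence $p(\tau)\ge\tau^3/27>\tau^3/64$. Therefore (3.5) extends to $\tau=1$, and $p(1)>0$. This is a contradiction.

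**Example 3.7** (Normality is needed). Let $S(\theta)$ be the distance from $\theta$ to the integers, and read $y^2S(t/y)$ as $0$ at $y=0$. Minimize $y(0)$ subject to

$$
\dot x=u,\quad u^2-1=0,\quad\dot y=0,\quad\dot\zeta=|yx-y^2S(t/y)|+\max\{|x|-|y|,0\},
$$

with $x(0)=\zeta(0)=\zeta(1)=0$ and $y(0)\in\{0,1,\frac12,\frac13,\dots\}$. Hypotheses (H1)–(H3) and (H5) hold. Admissibility forces $y=1/j$ and $x=S(jt)/j$ for some integer $j\ge1$. The costs form a countable set whose infimum is not attained.

## 4. Proofs of main results

We begin with four lemmas. The first shows that $\Upsilon$ transports controls from one state to another while preserving the sign of each constraint.

**Lemma 4.1.** *Assume (H1)–(H3). For $w\in\Omega(t,x)$ and $\xi\in\mathbb R^n$ there is a $C^1$ curve $w(\tau)=(u(\tau),v)\in\Omega(t,x+\tau\xi)$, $\tau\ge0$, with $w(0)=w$ and $u'=\Gamma\xi$. Consequently $\Omega(t,\cdot)$ is $L$-Lipschitz. The space $\mathcal R$ is compact, and ordinary processes are dense in it.*

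**Proof.** The matrix $\Gamma(t,\cdot,\cdot)$ is continuous near the graph of $\Omega(t,\cdot)$, so Peano's theorem gives a local solution of $u'=\Gamma(t,x+\tau\xi,u,v)\xi$. Along it, with $\omega=(\Upsilon\Upsilon^\top)^{-1}G_x\xi$,

$$
\frac{dG}{d\tau}=(\Upsilon\Upsilon^\top-G_uG_u^\top)\,\omega=\begin{bmatrix}0&0\\0&\operatorname{diag}\{g_i^2\}\end{bmatrix}\omega .
$$

Thus $b$ stays zero. Each $g_i$ solves a scalar homogeneous linear equation and keeps its sign. The curve remains in the closed graph of $\Omega(t,\cdot)$, where $|u'|\le L|\xi|$, so it extends to all $\tau\ge0$.

If $\phi(t,x,w)$ is measurable in $t$, bounded on bounded sets and uniformly Lipschitz in $(x,w)$, then $\iint\phi(t,x(t),w)\,d\mu_t\,dt$ is continuous in $(x,\mu)$. Taking for $\phi$ the functions $\mathbf 1_{[0,t']}f$ and $d_{\Omega(t,x)}(w)$ shows that the conditions defining $\mathcal R$ pass to limits. Compactness follows from the Arzelà–Ascoli theorem and weak$^*$ compactness.

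For density, take finitely many bounded test integrands $\phi_i(t,w)$, uniformly Lipschitz in $w$. Such integrands are dense in $L^1(0,1;C(W))$. Apply Proposition 2.2(a) and Filippov's lemma to the multifunction $(f,\phi_1,\phi_2,\dots)(t,x,\Omega(t,x))$. $\square$

For $\kappa>0$ put $J_\kappa(x)=(l+\kappa d_C)(x(0),x(1))$. Call $a(t,w)$ a *$\nu$-perturbation* if it is measurable in $t$, $\nu$-Lipschitz in $w$, and $0\le a\le\nu$.

**Lemma 4.2.** *Assume (H1)–(H3). Let $a$ be a $\nu$-perturbation and $\theta\in\mathbb R$. Suppose that $(x,\mu)$ minimizes $J_\kappa+\max\{\theta,\langle a,\cdot\rangle\}$ on $\mathcal R$ and that $|x(0)|<K+1$. Then there are $\sigma\in[0,1]$ and an absolutely continuous $p$ such that, with $z=(x,p)$ and for a.a. $t$,*

$$
(-\dot p,\dot x)\in F_\nu(t,z)+L\nu\bar B,\tag{4.1}
$$

$$
(p(0),-p(1))\in(\partial l+\kappa\,\partial d_C)(x(0),x(1)),\tag{4.2}
$$

$$
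\operatorname{supp}\mu_t\subset\arg\max_{\Omega(t,x(t))}\,[H(t,z(t),\cdot)-\sigma a(t,\cdot)]\subset M_\nu(t,z(t)).\tag{4.3}
$$

*If $\langle a,\mu\rangle>\theta$, then $\sigma=1$.*

**Proof.** Add a state $x^0$ with $\dot x^0=\int a\,d\mu_t$. By Carathéodory's theorem and Filippov's lemma, the resulting arcs $(x,x^0)$ are exactly the solutions of the convexified inclusion with $\Phi=(f,a)(t,x,\Omega(t,x))$. Apply Proposition 2.2(b) with the cost $J_\kappa+\max\{\theta,x^0(1)-x^0(0)\}$. The Hamiltonian $h_\Phi=\max_\Omega(H+p^0a)$ does not depend on $x^0$, so $p^0$ is a constant $-\sigma$. Transversality gives (4.2) and the assertions about $\sigma$.

Consider a point where $h_\Phi(t,\cdot)$ is differentiable, and let $w$ be a maximizer there. The gradient in $(p,p^0)$ is $(f,a)(t,x,w)$. Testing the maximum with the curve of Lemma 4.1 gives, for every $\xi$,

$$
\langle\nabla_xh_\Phi,\xi\rangle\ge\min_{\alpha\in\operatorname{co}\partial_{x,u,v}H}\langle\alpha_x+\Gamma^\top\alpha_u,\xi\rangle-|p^0|L\nu|\xi| .
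$$

By separation, $\nabla_xh_\Phi$ lies within $|p^0|L\nu$ of some $\alpha_x+\Gamma^\top\alpha_u$. Now take limits of gradients and convex hulls. We find that $(-\dot p,\dot x,\dot x^0)$ is a convex combination of vectors $(\alpha_x+\Gamma^\top\alpha_u+d,f,a)$, with $|d|\le L\nu$, evaluated at maximizers of $H-\sigma a$. These maximizers lie in $M_\nu$, which proves (4.1). It also follows that $\int(H-\sigma a)\,d\mu_t=\langle p,\dot x\rangle-\sigma\dot x^0=h_\Phi$, which proves (4.3). $\square$

**Lemma 4.3.** *Assume (H1)–(H4). Then $Z$ is nonempty and compact. For a suitable $\kappa$, the function $J=J_\kappa$ has the following properties.*

(a) *Its minimum on $\mathcal R$ is $m$, and all its minimizers are admissible.*

(b) *For each $\delta>0$ there is $\nu_0\in(0,1]$ such that every $(x,\mu)\in\mathcal R$ with $J(x)\le m+\nu_0$ has $|x(0)|<K+1$. If in addition $p$ satisfies (4.1) and (4.2) with $\nu\le\nu_0$, then $(x,\mu)$ is admissible and $(x,p)$ lies within $\delta$ of $Z$.*

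**Proof.** Inclusion (4.1) implies $|\dot p|\le K(1+L)|p|+L\nu$. The sets $F_\nu(t,z)$ are compact, convex and upper semicontinuous in $(\nu,z)$. Hence a sequence of solutions of (4.1) with bounded initial values and $\nu\to0$ has a subsequence converging uniformly to a solution with $\nu=0$. For $\nu=0$ the inclusion is also invariant under multiplication of $p$ by positive constants.

If $Z$ were unbounded, dividing $p$ by $|(p(0),p(1))|$ and passing to the limit would contradict (H4). Since $Z$ is closed and equi-Lipschitz, it is compact.

Suppose that $J_\kappa$ had inadmissible minimizers for a sequence $\kappa\to\infty$. They satisfy $J_\kappa\le m$, so a subsequence converges to an admissible relaxed process of cost $m$. Lemma 4.2 with $a=0$ applies for large $\kappa$. The description of $\partial d_C$ in Section 2 gives

$$
|(p(0),p(1))|\ge\kappa-K .\tag{4.4}
$$

Normalizing again contradicts (H4). So (a) holds for all large $\kappa$, and Lemma 4.2 shows that $Z\ne\emptyset$. Fix such a $\kappa$, so large that (4.4) fails throughout $Z$.

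For (b), consider any sequence with $\nu_0\to0$. A subsequence of the processes converges to a minimizer of $J$, which has $|x(0)|\le K$. If arcs $p$ are given, a further subsequence of the pairs $(x,p)$ converges to an element of $Z$. Then (4.4) eventually fails, so the processes are eventually admissible. $\square$

**Lemma 4.4.** *Let $\mathcal D\subset L^1(0,1)$ be compact. There is a measurable $\gamma:[0,1]\to[1,2]$ such that $\operatorname{meas}\{\gamma=d\}=0$ for every $d\in\mathcal D$.*

**Proof.** The measurable maps into $[1,2]$ form a complete space in the $L^1$ metric. For $\tau>0$ let $\mathcal F_\tau$ consist of those which agree with some $d\in\mathcal D$ on a set of measure at least $\tau$. Passing to almost everywhere convergent subsequences shows that $\mathcal F_\tau$ is closed. By Baire's theorem it suffices to show that it has no interior point.

Suppose that $\gamma$ is one. For some small $\vartheta>0$, all the functions $(1-\vartheta)\gamma+\vartheta(1+\{jt\})$, $j\ge1$, belong to $\mathcal F_\tau$; here $\{\cdot\}$ is the fractional part. By compactness of $\mathcal D$, along a subsequence we have $\{jt\}=\phi_j(t)$ on sets of measure at least $\tau$, where $\phi_j\to\phi$ in $L^1$. Choose a step function $\psi$ with $\|\phi-\psi\|_1<\tau^2/16$. For large $j$ the set $\{|\phi_j-\psi|>\tau/8\}$ has measure less than $\tau/2$. The measure of the set where $|\{jt\}-\psi|\le\tau/8$ has upper limit at most $\tau/4$. These two bounds give a contradiction. $\square$

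**Proof of Theorem 3.1.** If an admissible ordinary process has cost $m$, there is nothing to prove. Assume that none has. We shall construct the processes in the statement, which also shows that $m$ is the infimum of (P).

Fix $J$ as in Lemma 4.3. By Gronwall's inequality there is a compact set of arcs $\mathcal Z\supset Z$ containing every pair $(x,p)$ that Lemma 4.2 can produce with $\nu\le1$.

*Step 1: We locate the peaks, using finitely many sets of times.*

By Lemma 4.1 there is a constant $\Lambda$ with the following property. If $z=(x,p)$ and $z'=(x',p')$ are values of arcs in $\mathcal Z$, then for each $w\in\Omega(t,x)$ some $w'\in\Omega(t,x')$ satisfies

$$
|w-w'|+|H(t,z,w)-H(t,z',w')|\le\Lambda|z-z'| .
$$

Choose $\delta\in(0,s]$ with $2\Lambda\delta\le\min\{\varepsilon/2,s/4\}$. Then $M_{s/2}(t,z)\subset M_s(t,z')+\frac\varepsilon2\bar B$ whenever $|z-z'|\le2\delta$.

Take a finite $\delta$-net $z^1,\dots,z^I$ in $Z$. The maps $t\mapsto M_s(t,z^i(t))$ are measurable, with values in the compact space of nonempty closed subsets of $W$. So there is a finite measurable partition $\mathcal P_0$ of $[0,1]$ on whose cells each of them varies by at most $\varepsilon/2$ in the Hausdorff metric. Here and below we discard null cells.

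In each cell $T$ pick a time $t_T$ at which (H5) holds. Let $E_T^i$ consist of one point from each peak of $M_s(t_T,z^i(t_T))$. These points are at least $15\varepsilon$ apart. Let $N$ bound the cardinalities of all the sets $E_T^i$. If $z\in\mathcal Z$ lies within $\delta$ of $Z$, then there is an index $i$ such that

$$
M_{s/2}(t,z(t))\subset E_T^i+2\varepsilon\bar B\qquad\text{for all }T\in\mathcal P_0\text{ and a.a. }t\in T.\tag{4.5}
$$

*Step 2: We define the penalties.*

We may decrease $\nu$, so assume $\nu\le\min\{\nu_0,s/2\}$, with $\nu_0$ from Lemma 4.3(b). Choose $\beta>0$ and $\eta\in(0,\nu]$ with

$$
2(\beta N+\eta)\max\{1,1/\varepsilon\}\le\nu.\tag{4.6}
$$

Let $\chi$ equal $0$ on $[0,4\varepsilon]$, equal $1$ on $[5\varepsilon,\infty)$, and be affine in between. For $e\in W$ put

$$
h_e(t,z)=\max_{w\in\Omega(t,x)}\,[H(t,z,w)-s\chi(|w-e|)].
$$

On bounded sets this is Lipschitz in $(e,z)$, uniformly in $t$. Hence the functions

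$$
t\mapsto\frac{h_e(t,z(t))-h_{e'}(t,z(t))}{\beta j},\qquad e,e'\in W,\quad z\in\mathcal Z,\quad j=1,\dots,N,\tag{4.7}
$$

form a compact subset of $L^1$. Let $\gamma$ be given by Lemma 4.4 for this set. Until Step 6 we use only that $1\le\gamma\le2$.

For a finite measurable partition $\mathcal P$ and an integer $j\ge1$ define

$$
\Pi_{\mathcal P,j}(\mu)=\sum_{T\in\mathcal P}\ \min_{S\subset W,\ 1\le\#S\le j}\ \int_T\gamma(t)\int_W\chi(d_S(w))\,d\mu_t(w)\,dt.\tag{4.8}
$$

Each term is a minimum over the compact set $W^j$ of a jointly continuous function. So $\Pi_{\mathcal P,j}$ is continuous on $\mathcal R$. It takes values in $[0,2]$ and does not increase when $\mathcal P$ is refined.

*Step 3: We minimize a penalized cost below the level $c$.*

The iteration in this step is modelled on that of Borwein and Preiss [12]. Fix $c\in(m,m+\eta)$, and let $X$ be the closure of $\{J<c\}$ in $\mathcal R$. It is nonempty and compact, and ordinary processes are dense in it. Put

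$$
\tau_k=2^{-k}(c-m),\qquad \Psi_0=J+\beta\sum_{j=1}^N\Pi_{\mathcal P_0,j}.
$$

Given $\Psi_{k-1}$ and $\mathcal P_{k-1}$, choose an ordinary process $(x_k,w_k)\in X$ with

$$
\Psi_{k-1}(x_k,w_k)\le\min_X\Psi_{k-1}+\tau_k/k .
$$

Choose a finite measurable refinement $\mathcal P_k$ of $\mathcal P_{k-1}$ on whose cells $w_k$ varies by at most $\varepsilon$. Set $\Psi_k=\Psi_{k-1}+\tau_k\Pi_{\mathcal P_k,1}$.

The functions $\Psi_k$ converge uniformly to a continuous function, which we write as $J+\Pi$. Let $(\bar x,\mu)$ minimize it on $X$. All the penalties added from stage $k$ onwards vanish at $(x_k,w_k)$. Therefore

$$
\min_X\Psi_{k-1}+\tau_k\Pi_{\mathcal P_k,1}(\mu)\le J(\bar x)+\Pi(\mu)\le\Psi_{k-1}(x_k,w_k),
$$

and so

$$
\Pi_{\mathcal P_k,1}(\mu)\le1/k\qquad\text{for all }k\ge1.\tag{4.9}
$$

Put $\theta=J(\bar x)+\Pi(\mu)-c$, so that $\theta\le\Pi(\mu)$. Then $(\bar x,\mu)$ minimizes $J+\max\{\theta,\Pi\}$ on all of $\mathcal R$. Where $J<c$, this follows from minimality on $X$. Where $J\ge c$, it follows from $J+\theta\ge c+\theta=J(\bar x)+\Pi(\mu)$.

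Now choose, in every minimum (4.8) occurring in $\Pi$, a set $S$ that is optimal for $\mu$. Adding the integrands $\gamma\chi(d_S)$ with their coefficients gives an integrand $a$ such that $\Pi\le\langle a,\cdot\rangle$, with equality at $\mu$. By (4.6), $a$ is a $\nu$-perturbation. For *every* such choice of optimal sets,

$$
(\bar x,\mu)\ \text{ minimizes }\ J+\max\{\theta,\langle a,\cdot\rangle\}\ \text{ on }\mathcal R.\tag{4.10}
$$

*Step 4: We choose the optimal sets so that $a$ is locally constant near the support of $\mu_t$.*

Make any choice first. Since $J(\bar x)\le c\le m+\nu_0$, Lemmas 4.2 and 4.3 apply. They show that $(\bar x,\mu)$ is admissible. Together with (4.5), they give an index $i$ such that, with $E_T=E_T^i$,

$$
\operatorname{supp}\mu_t\subset\bigcup_{e\in E_T}\bar B(e,2\varepsilon)\qquad\text{for all }T\in\mathcal P_0\text{ and a.a. }t\in T.\tag{4.11}
$$

A ball of radius $5\varepsilon$ meets at most one of the balls in this union. This has two consequences.

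First, for every $k$,

$$
\sum_{T\in\mathcal P_0}\int_T\Bigl(1-\max_{e\in E_T}\mu_t(\bar B(e,2\varepsilon))\Bigr)dt\le\Pi_{\mathcal P_k,1}(\mu).
$$

By (4.9), $\mu_t$ is carried by a single ball $\bar B(e(t),2\varepsilon)$ for a.a. $t$. The function $e(\cdot)$ is measurable.

Secondly, let $T'\subset T\in\mathcal P_0$ be a cell of any of our partitions. Give each $e\in E_T$ the weight $\int_{T'}\gamma\,\mu_t(\bar B(e,2\varepsilon))\,dt$. If $\#S\le j$, the integral over $T'$ in (4.8) is at least the sum of all the weights except the $j$ largest. Equality holds when $S$ consists of the $j$ heaviest points of $E_T$, or of all of $E_T$ if $\#E_T\le j$.

We now use these optimal sets, breaking ties by one fixed ordering in each cell. They are subsets of $E_T$, so

$$
a(t,\cdot)\ \text{ is constant on }\bar B(e,4\varepsilon)\qquad\text{for }t\in T,\ e\in E_T.\tag{4.12}
$$

For later use, list $E_T$ as $e_0,e_1,\dots$ in order of decreasing weight on $T$. The terms $\beta\Pi_{\mathcal P_0,j}$ contribute $\beta\gamma\rho$ to $a$, where $\rho(t,\cdot)$ equals $r$ on $\bar B(e_r,4\varepsilon)$ for $t\in T$. Moreover,

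$$
|a-\beta\gamma\rho|\le2(c-m).\tag{4.13}
$$

The function $\rho$ is determined by the index $i$ and the orderings. It therefore belongs to a finite family independent of $c$.

*Step 5: We obtain an ordinary process satisfying (3.3).*

Apply Lemmas 4.2 and 4.3 again, to (4.10) with the new $a$. We obtain $\sigma$ and an arc $z=(\bar x,p)\in\mathcal Z$ within $\delta$ of $Z$. Thus (H5) holds at $(t,z(t))$ for a.a. $t$.

The support of $\mu_t$ lies in $M_s(t,z(t))\cap\bar B(e(t),2\varepsilon)$, hence in one peak $Q\subset\bar B(e(t),3\varepsilon)$. By (4.12), $a(t,\cdot)$ is constant on $Q$. By (4.3), the support therefore lies in the top of $Q$. The convexity in (H5) gives $\dot{\bar x}(t)\in f(t,\bar x(t),Q)$. Filippov's lemma now provides a measurable

$$
\bar w(t)\in\Omega(t,\bar x(t))\cap\bar B(e(t),3\varepsilon)
$$

for which $(\bar x,\bar w)$ is an admissible process.

Let $(x,w)$ be any admissible process. At times when $|w(t)-\bar w(t)|\le\varepsilon$, (4.12) gives $a(t,w(t))=\int a\,d\mu_t$. Hence

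$$
\int_0^1a(t,w(t))\,dt\le\langle a,\mu\rangle+\nu\operatorname{meas}\{|w-\bar w|>\varepsilon\}.
$$

Since $J=l$ on admissible processes, (4.10) yields (3.3).

*Step 6: We show that $J(\bar x)=c$ for all $c$ sufficiently close to $m$.*

Otherwise there is a sequence $c_j\downarrow m$ for which the construction gives $(x^j,\mu^j)$ with $J(x^j)<c_j$. Denote by $a^j$ and $z^j$ the integrands and arcs of Step 5. For each $j$ we have $\theta<\langle a^j,\mu^j\rangle$, so $\sigma=1$.

Pass to a subsequence along which the sets $E_T$ and the function $\rho$ are fixed, $(x^j,\mu^j)\to(x,\mu)$, and $z^j\to z\in\mathcal Z$. Then $(x,\mu)$ is admissible with cost $m$, the arc $z$ is within $\delta$ of $Z$, and (4.11) holds for $\mu$.

By (4.3), the integrand

$$
\max_{\Omega(t,x^j(t))}[H(t,z^j(t),\cdot)-a^j(t,\cdot)]-[H(t,z^j(t),w)-a^j(t,w)]
$$

has zero integral against $\mu^j$. By (4.13) these integrands converge uniformly on $[0,1]\times W$. Their limit is nonnegative on $\Omega(t,x(t))$. It follows that, for a.a. $t$,

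$$
\operatorname{supp}\mu_t\subset\arg\max_{\Omega(t,x(t))}[H(t,z(t),\cdot)-\beta\gamma(t)\rho(t,\cdot)]\subset M_s(t,z(t)).\tag{4.14}
$$

Suppose that $\mu_t$ charges $\bar B(e,2\varepsilon)$, where $t\in T$ and $e\in E_T$. As in Step 5, the part of the support in this ball lies in the top of one peak $Q\subset\bar B(e,3\varepsilon)$. The value of $H$ on that top is $h_e(t,z(t))$. Indeed, $\chi(|w-e|)$ vanishes on $Q$ and equals $1$ on the other peaks, so $H-s\chi(|w-e|)\le h-s$ everywhere on $\Omega(t,x(t))\setminus Q$.

If $\mu_t$ charges two such balls, with centres $e\ne e'$, then (4.14) gives

$$
h_e(t,z(t))-h_{e'}(t,z(t))=\beta\gamma(t)\,[\rho(t,e)-\rho(t,e')].
$$

The bracket is a nonzero integer of absolute value at most $N$. So at such a time $\gamma$ agrees with one of finitely many functions of the form (4.7). By the choice of $\gamma$, these times form a null set.

For a.a. $t$, therefore, $\mu_t$ is carried by the top of a single peak. By (H5) and Filippov's lemma, $x$ is the trajectory of an admissible ordinary process of cost $m$. This contradicts our assumption. Decreasing $\eta$ completes the proof. $\square$

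**Proof of Corollary 3.2.** A global minimizer is a weak local minimizer, so Theorem 3.1 gives (i) whether or not the infimum is attained. By Proposition 2.1, the infimum of the cost over the weak extremals is then $m$, which gives (ii). If $m$ is not attained, the costs of the weak extremals contain $(m,m+\eta)$. This gives (iii). $\square$

**Proof of Lemma 3.3.** (a) Take $\varepsilon=\operatorname{diam}W$ and regard $M_s$ as one peak. The image of its top is an exposed face of a convex set.

(b) By (H3), the $u$-gradients of the equality constraints and the active inequality constraints are linearly independent. The implicit function theorem shows that $\Omega$ is lower semicontinuous in $(t,x)$. It is also bounded with closed graph, hence continuous. Write $y=(t,z)$. Then $M_s(y)$ has closed graph in $(s,y)$. The set $\Sigma=\{(t,z(t))\mid t\in[0,1],\ z\in Z\}$ is compact.

We use Robinson's theorem [22, Theorems 2.1 and 4.1]: under linear independence and the strong second-order condition, a Karush–Kuhn–Tucker pair is locally unique for all nearby parameter values. By (3.1), the multiplier of a local maximizer depends continuously on that maximizer and on $y$. Compactness therefore gives $r>0$ such that

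$$
\begin{gathered}
\text{if } y^*\in\Sigma,\ w^*\in M_0(y^*)\text{ and }|y-y^*|\le r,\text{ then}\\
H(y,\cdot)\text{ has at most one local maximizer on }\Omega\text{ in }\bar B(w^*,r).
\end{gathered}\tag{4.15}
$$

In particular, distinct points of $M_0(y^*)$ are more than $r$ apart. Put $\varepsilon=r/16$. If $s$ is small, then for each $y$ within $s$ of $\Sigma$ there is $y^*\in\Sigma$ with

$$
|y-y^*|\le r,\qquad M_s(y)\subset M_0(y^*)+\tfrac\varepsilon2\bar B .
$$

Otherwise a limit point of a sequence of counterexamples with $s\to0$ would serve as $y^*$ for some of them. The nonempty sets $M_s(y)\cap\bar B(w^*,\varepsilon/2)$, $w^*\in M_0(y^*)$, have diameter at most $\varepsilon$ and are at least $15\varepsilon$ apart. We take them as the peaks. Every point of a top is a local maximizer on $\Omega$. By (4.15), each top is a single point.

(c) If $\varphi$ is affine, (a) applies. Otherwise, up to a term independent of $u$, we have $H=\pi u+p^0\varphi(u)$ with $\pi=\langle p,f_1(t,x)\rangle$. Along $Z$ we have $p^0=-1$, and $\pi$ stays in a compact interval $I_0$.

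Let $Y$ be the finite set consisting of $\pm1$ and the zeros of $\varphi''$ in $[-1,1]$. Let $p^0\ne0$, and let $u<u'$ be local maximizers of $H$. Then $H_u$ vanishes at some $u_0\in(u,u')$. By Rolle's theorem, each of $[u,u_0)$ and $(u_0,u']$ contains a point of $Y$. Hence $u'-u$ is at least the smallest gap in $Y$. This gives (4.15) with the parameter $y=(\pi,p^0)$ and $\Sigma=I_0\times\{-1\}$. Since $y$ is Lipschitz in $z$ on bounded sets, uniformly in $t$, the rest of the argument in (b) applies. $\square$
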